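# Confidence Bands for Kernel Density Estimators under a Fourier Condition: Nonnegative versus Signed Kernels

Claude

*Autonomous unpublished manuscript*

**Keywords:** kernel density estimator, uniform confidence band, high density region, Wiener algebra, Sidon set

**Mathematics Subject Classification:** 62G07, 62G15, 60G15, 43A46

**Abstract**

Vogel and Seeger obtained confidence bands of stochastic width $1/(\sqrt n\,h_n)$ for kernels with an integrable Fourier transform. We show that the room for improvement depends on the sign of the kernel.

For every nonnegative kernel of this kind, and every bounded density satisfying a mild tail condition, the width can be reduced to order $\log^{9/2}(e/h_n)/\sqrt{nh_n}+1/(n^{3/4}h_n)$. No entropy, variation or pointwise decay assumption on the kernel is needed. In their bandwidth range $nh_n^2\to\infty$, this is optimal up to the logarithm.

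For signed kernels their order cannot be improved. Given $h_n\to0$ and $a_n\to0$, there is a smooth, almost nonnegative kernel, satisfying all their kernel conditions, whose uniform error at every Hölder density exceeds $a_n/(\sqrt n\,h_n)$ with probability tending to one.

## 1 Introduction

A uniform confidence band for a density yields confidence sets for its modes and high density regions. For example, if $|f_n-f_0|\le\beta$ everywhere, then $\{f_n\ge\delta-\beta\}$ covers $M^\delta=\{f_0\ge\delta\}$. The quality of such a set is governed by $\beta$.

Vogel and Seeger [16] use bands that are valid for each sample size. The only regularity they require of the kernel is an integrable Fourier transform. Their argument, which goes back to Parzen [11], gives a stochastic term of order $1/(\sqrt n\,h_n)$, where $h_n$ is the volume of the smoothing window. They therefore assume $nh_n^2\to\infty$.

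The smaller order $\sqrt{\log(1/h_n)/(nh_n)}$ is known under other assumptions on the kernel. These are bounded variation with a modulus of continuity [14], or polynomial covering numbers for its translates ([7], [6], [8]). Consistency for $nh_n/\log n\to\infty$ is known under Riemann integrability and decay conditions [1]. None of these sets of assumptions follows from the Fourier condition. For general kernels satisfying that condition, even nonnegative ones, we know of no earlier polynomial improvement of Parzen's bound.

Our main result is that nonnegativity alone restores the order $1/\sqrt{nh_n}$, up to a logarithm, throughout the bandwidth range of [16]. It needs a tail condition on $f_0$ that [16] does not impose. An example shows that an arbitrarily small negative part can destroy the improvement. We do not determine the best power of the logarithm, nor the best order for nonnegative kernels when $nh_n^2\to0$.

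The proof has two steps. First, the frequencies that contribute much to the maximal error form a Sidon set, with a quantitative bound. Second, a nonnegative function with small mean has little Fourier mass on such a set. The second step builds on the arguments of Drury [5] and Rider [13] and on the splitting of Sidon sets by Pisier [12] and Bourgain [2]. To obtain the right exponent we adapt a doubling argument for matroids due to Nelson and Norin [10]. The example uses the classical alignment of phases in lacunary series.

Section 2 states the bounds, Section 3 applies them to confidence sets, and Section 4 contains the proofs for Section 2.

## 2 Concentration-of-Measure and Its Limits

Let $Z_1,Z_2,\dots$ be i.i.d. in $\mathbb R^m$ with density $f_0$. For $0<h_n\le1$ put

$$f_n(z)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{z-Z_i}{h_n^{1/m}}\Big).$$

Kernels are always even, continuous and integrable, with $\int K=1$. Write $\hat K(y)=\int K(u)e^{-2\pi\mathrm i y\cdot u}du$. We use the following conditions, where $0<s\le2$.

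- (KF) $C_K:=\int|\hat K|<\infty$.
- (K+) $K\ge0$.
- (K-$s$) $\mu_s:=\int|u|^s|K(u)|\,du<\infty$.
- (VfT) $D:=\sum_{j\in\mathbb Z^m}\sup_{j+[0,1]^m}f_0<\infty$.
- (Vf-$s$) If $s\le1$, $f_0$ is $s$-Hölder on $\mathbb R^m$ with constant $L$. If $s>1$, $\nabla f_0$ is $(s-1)$-Hölder on $\mathbb R^m$ with constant $L$.

Condition (KF) is (K4) of [16]. Condition (VfT) holds if $f_0(z)\le C(1+|z|)^{-m-\varepsilon}$ for some $\varepsilon>0$. Under (K-$s$) and (Vf-$s$), Taylor's formula gives

$$|\mathbb Ef_n-f_0|\le L\mu_sh_n^{s/m}.\tag{1}$$

**Theorem 1 (Nonnegative Kernels)**
*Assume (KF), (K+) and (VfT). There is a constant $C=C(m,C_K,D)$ such that, for all $n$ and $\kappa>0$,*

$$P\Big(\sup_{z\in\mathbb R^m}|f_n(z)-\mathbb Ef_n(z)|\ge\beta^0_{n,\kappa}\Big)\le e^{-\kappa},$$

*where*

$$\beta^0_{n,\kappa}=C\Big(\frac{\log^{9/2}(e/h_n)+\sqrt\kappa}{\sqrt{nh_n}}+\frac{n^{1/4}+\kappa}{nh_n}\Big).$$

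If $nh_n^2\ge1$, then $n^{1/4}/(nh_n)\le1/\sqrt{nh_n}$. For $h_n\to0$ in this range, only the logarithm can be improved. Indeed, at a continuity point with $f_0(z)>0$, the variable $\sqrt{nh_n}(f_n-\mathbb Ef_n)(z)$ has a nondegenerate normal limit. Theorem 1 also shows that the stochastic error tends to zero as soon as $nh_n^{4/3}\to\infty$.

**Theorem 2 (Signed Kernels)**
*Let $h_n\to0$ and $a_n\to0$ be positive sequences, let $\tau>0$, and let $K_0\ge0$ be a $C^\infty$ kernel with compact support. There is a $C^\infty$ kernel $K$ with*

$$\int|\hat K-\hat K_0|+\int e^{|u|^2}|K-K_0|\,du\le\tau\tag{2}$$

*such that the following holds. Let $f_0$ satisfy (Vf-$s$) for some $s$, let $z_0\in\mathbb R^m$, and put $I_n=z_0+[0,e^{-n}]e_1$.*

*(i) With probability tending to one, $\max_{I_n}|f_n-f_0|>a_n/(\sqrt n\,h_n)$.*

*(ii) If also $\sqrt n\,h_n^{1+s/m}=O(a_n)$, then with probability tending to one, $\min_{I_n}f_n<f_0(z_0)-a_n/(\sqrt n\,h_n)$.*

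By (2), $K\ge-\tau$, and $K$ satisfies all of (K1)–(K9) in [16]. So under the assumptions of [16, Theorem 1], its stochastic term cannot be multiplied by any factor tending to zero whenever that term dominates the bias.

## 3 Applications

### 3.1 High Density Regions and Modes

We insert Theorem 1 into the relaxation method of [16]. Let $\Phi_0$ and $\Phi_n$ be the maxima of $f_0$ and $f_n$.

**Theorem 3 (Relaxation)**
*Assume (KF), (K+), (K-$s$), (VfT) and (Vf-$s$). Put $\beta=\beta^0_{n,\kappa}+L\mu_sh_n^{s/m}$. With probability at least $1-e^{-\kappa}$,*

$$M^\delta\subset\{f_n\ge\delta-\beta\}\subset M^{\delta-2\beta}\quad\text{for all }\delta,$$

$$\{f_0=\Phi_0\}\subset\{f_n\ge\Phi_n-2\beta\}\subset\{f_0\ge\Phi_0-4\beta\}.$$

**Proof.** By Theorem 1 and (1), $\sup|f_n-f_0|\le\beta$ with the stated probability. Then also $|\Phi_n-\Phi_0|\le\beta$, and the inclusions follow. □

Optimizing the bandwidth in [16] gives width $n^{-s/(2s+2m)}$. For $m\le2s$, the choice $h_n=n^{-m/(2s+m)}$ in Theorem 3 gives $n^{-s/(2s+m)}\log^{9/2}n$, which has the minimax exponent [15]. This covers densities with bounded second derivatives up to dimension four. For $m>2s$, the choice $h_n=n^{-3m/(4s+4m)}$ gives $n^{-3s/(4s+4m)}$.

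### 3.2 Loss of Coverage

**Theorem 4 (Relaxation with Signed Kernels)**
*Let $h_n\to0$ and $\beta_n\ge0$ satisfy $\beta_n+h_n^{s/m}=o(1/(\sqrt n\,h_n))$. There is a kernel satisfying (2) such that*

$$P\big(M^\delta\subset\{f_n\ge\delta-\beta_n\}\big)\to0$$

*whenever $f_0$ satisfies (Vf-$s$) and $M^\delta$ contains a segment $z_0+[0,v]e_1$ with $v>0$ and $f_0(z_0)=\delta$.*

**Proof.** Apply Theorem 2(ii) with $a_n=\sqrt n\,h_n(\beta_n+h_n^{s/m})$. □

## 4 Proofs for Section 2

Most of the work takes place on $G=\mathbb R^m/\mathbb Z^m$, with Haar probability $\operatorname{vol}$ and characters $\chi_\xi(u)=e^{2\pi\mathrm i\xi\cdot u}$. Put $\|\varphi\|_A=\sum_\xi|\hat\varphi(\xi)|$. The variables $\omega_i,\omega_\xi$ are independent and uniform on the unit circle. The $g_\xi$ are independent standard complex Gaussians, so $\mathbb E|g_\xi|^2=1$. Maximizers are chosen measurably. Until the proof of Theorem 1, constants $c,C>0$ depend at most on $m$.

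We quote two results.

**Bousquet's Inequality** [3]. Let $T=\sup_f|\sum_{i\le n}f(Z_i)|$ over a countable class of centered functions with $|f|\le B$ and variance at most $v$. Then

$$P\big(T\ge2\mathbb ET+\sqrt{2\kappa nv}+\tfrac43B\kappa\big)\le e^{-\kappa}.$$

**Marcus–Pisier Inequality** [9, Chapter I]. For a finite sum $P=\sum a_\xi\omega_\xi\chi_\xi$, let $d(u)^2=\sum|a_\xi|^2|\chi_\xi(u)-1|^2$. Then

$$\mathbb E\max|P|\ge c\int_0^\infty\sqrt{\log\big(1/\operatorname{vol}\{d\le\varepsilon\}\big)}\,d\varepsilon.$$

If a random trigonometric polynomial $P$ has no constant term and $\mathrm iP$ has the same law as $P$, then

$$\mathbb E\max|P|\le4\,\mathbb E\max\operatorname{Re}P.\tag{3}$$

Indeed, the four maxima of $\operatorname{Re}(\mathrm i^jP)$ are nonnegative and their sum dominates $|P|$.

For finite $\Lambda\subset\mathbb Z^m\setminus\{0\}$ put

$$w(\Lambda)=\mathbb E\max_z\operatorname{Re}\sum_{\xi\in\Lambda}g_\xi\chi_\xi(z).$$

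By Jensen's inequality, $w$ increases with $\Lambda$. Call $\Lambda$ **$\alpha$-thin** if $w(\Lambda')\ge\sqrt\alpha\,|\Lambda'|$ for all $\Lambda'\subset\Lambda$. This is a quantitative form of the Sidon property. We begin with a variant of Chang's inequality [4].

**Lemma 1.** Let $\Lambda$ be $\alpha$-thin. Let $(P_z)_{z\in G}$ be a Markov kernel with $\mathrm{KL}(P_z\|Q)\le H$ for a fixed law $Q$ and all $z$. Suppose $|\phi_\xi|\le1$ and $\int\phi_\xi\,dP_z=q_\xi\chi_\xi(z)$ for all $z$. Then, for $\varepsilon>0$,

$$|\{\xi\in\Lambda:|q_\xi|\ge\varepsilon\}|\le H/(\alpha\varepsilon^2).$$

**Proof of Lemma 1.** Call this set $\Lambda'$. Let $z^*$ maximize $\operatorname{Re}\sum_{\Lambda'}g_\xi\chi_\xi$, and draw $Y$ from $P_{z^*}$. The mutual information of $g$ and $Y$ is at most $H$.

Since $\mathbb Ee^{2\operatorname{Re}\langle a,g\rangle}=e^{|a|^2}$, a law with mean $a$ has divergence at least $|a|^2$ from the law of $g$. Hence $\mathbb E|\mathbb E[g|Y]|^2\le H$, and

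$$\sqrt\alpha\,|\Lambda'|\le\sum_{\Lambda'}|\mathbb Eg_\xi\chi_\xi(z^*)|\le\varepsilon^{-1}\sum_{\Lambda'}|\mathbb Eg_\xi\phi_\xi(Y)|\le\varepsilon^{-1}\sqrt{H|\Lambda'|}.\qquad□$$

For finite $S\subset\mathbb Z^m$ and an integer $d\ge1$, let $[S]_d$ be the set of sums $\sum_{a\in S}k_aa$ with $k_a\in\mathbb Z$ and $\sum|k_a|\le d$.

**Corollary.** If $\Lambda$ is $\alpha$-thin, then

$$|\{\xi\in\Lambda:2\xi\in[S]_d\}|\le4|S|\log(13d)/\alpha,\tag{4}$$

$$\operatorname{vol}\Big\{\sum_\Lambda\operatorname{Re}\chi_\xi\ge|\Lambda|/4\Big\}\le e^{-\alpha|\Lambda|/512}.\tag{5}$$

**Proof.** For $A\subset G$ of positive measure, let $P_z$ be uniform on $z+A$ and let $\phi_\xi=\chi_\xi$. Then $H=\log(1/\operatorname{vol}A)$, and $q_\xi$ is the mean of $\chi_\xi$ on $A$.

For (4), let $A_0=\{u:|\chi_a(u)-1|\le1/(2d)\text{ for }a\in S\}$. By the pigeonhole principle, $\operatorname{vol}A_0\ge(13d)^{-|S|}$. Its image $A$ under $u\mapsto2u$ has at least this measure, and $|q_\xi|\ge1/2$ whenever $2\xi\in[S]_d$.

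For (5), let $A$ be the set in question. At least $|\Lambda|/8$ frequencies then have $|q_\xi|\ge1/8$. □

The next lemma is the first main step. Let $U_1,\dots,U_n$ be independent and uniform on $G$, independent of the $\omega_i$. Put $X_{i\xi}=\omega_i\overline{\chi_\xi(U_i)}$ and $T_\xi=\sum_iX_{i\xi}$.

**Lemma 2.** Let $z^*\in G$ and $\omega^*$, with $|\omega^*|=1$, be arbitrary random elements on the same probability space. Put $\gamma(\xi)=\mathbb E[\omega^*\chi_\xi(z^*)T_\xi]$. If $y\ge200n^{1/4}$, every finite $\Lambda\subset\{\xi\ne0:|\gamma(\xi)|\ge y\}$ is $y^2/(800n)$-thin.

**Proof of Lemma 2.** Replace $\Lambda$ by a nonempty subset minimizing $\eta=w(\Lambda)/|\Lambda|$. Then $\eta>0$ and $\Lambda$ is $\eta^2$-thin. We must show that $\eta^2\ge y^2/(800n)$. Put $N=|\Lambda|$ and $\lambda=\eta/\sqrt8$.

*Step 1: a noisy observation.* The vector $X=(X_{1\xi})_{\xi\in\Lambda}$ is Haar distributed on a compact group $\mathcal X$ under coordinatewise multiplication. Let $Y=\lambda X+g$ with $g$ independent of $X$. Then $\mathbb E[X_\xi|Y]=\phi_\xi(Y)$, where

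$$\phi_\xi(v)=\frac{\mathbb E\,X_\xi e^{2\lambda\operatorname{Re}\langle v,X\rangle}}{\mathbb E\,e^{2\lambda\operatorname{Re}\langle v,X\rangle}}.$$

For $x\in\mathcal X$ we have $\phi_\xi(xv)=x_\xi\phi_\xi(v)$. Therefore

$$\mathbb E\phi_\xi(\lambda x+g)=q_\xi x_\xi,\qquad q_\xi=\mathbb E\,\phi_\xi(Y)\bar X_\xi=\mathbb E|\phi_\xi(Y)|^2.$$

Apply Lemma 1 to the laws of $\lambda(\chi_\xi(z))_\xi+g$, with $H=\lambda^2N$. It shows that $\Lambda'=\{\xi\in\Lambda:q_\xi<1/2\}$ has at least $N/2$ elements.

*Step 2: Hermite expansion.* The function $d_\xi(x,g)=\phi_\xi(\lambda x+g)-q_\xi x_\xi$ is centered for each $x$, and

$$\mathbb E|d_\xi(X,g)|^2=q_\xi-q_\xi^2\le1/4.$$

Its average $d^\circ_\xi(g)=\mathbb E_Xd_\xi(X,g)$ satisfies $d_\xi^\circ(xg)=x_\xi d_\xi^\circ(g)$. The group $\mathcal X$ contains all constant unimodular vectors and distinguishes the coordinates. So $d^\circ_\xi$ is odd, and its Hermite component of degree one is a multiple of $g_\xi$. The coefficient is

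$$\mathbb E\,\phi_\xi(Y)(\bar Y_\xi-\lambda\bar X_\xi)=\mathbb E X_\xi\bar Y_\xi-\lambda q_\xi=\lambda(1-q_\xi).$$

Put $\theta=200/y\le n^{-1/4}$. Write $g=\theta g'+\sqrt{1-\theta^2}\,g''$, where $g',g''$ are standard Gaussian vectors independent of each other and of the $X_i$. Set $\psi_\xi(x,g)=\mathbb E[d_\xi(x,g')|g]$.

This conditional expectation multiplies the Hermite component of degree $k$ by $\theta^k$. Hence $\psi_\xi(X,g)$ has $L^2$ norm at most $\theta/2$. Its average over $X$ is within $\theta^3/2$ of $\theta\lambda(1-q_\xi)g_\xi$ in $L^2$. Given $g$, the $\psi_\xi(X_i,g)$ are independent, so

$$\Big\|\sum_i\psi_\xi(X_i,g)-n\theta\lambda(1-q_\xi)g_\xi\Big\|_{L^2}\le\frac{\theta\sqrt n+n\theta^3}2\le n^{1/4}.\tag{6}$$

*Step 3: an identity.* Let $W=\theta\lambda T+g$, and let $F$ be a function of $W$ with $|F|\le1$. For each $i$, $W$ equals $\theta(\lambda X_i+g')$ plus a vector independent of $(X_i,g')$. Thus $\mathbb EFX_{i\xi}=\mathbb EF\phi_\xi(\lambda X_i+g')$, which gives

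$$(1-q_\xi)\,\mathbb EFX_{i\xi}=\mathbb EFd_\xi(X_i,g')=\mathbb EF\psi_\xi(X_i,g).$$

Summing over $i$ and using (6), we obtain

$$|\mathbb EFT_\xi-n\theta\lambda\,\mathbb EFg_\xi|\le2n^{1/4}\qquad(\xi\in\Lambda').\tag{7}$$

*Step 4: conclusion.* Put $a_\xi=|\gamma(\xi)|/\gamma(\xi)$ and $\|v\|=\max_z|\sum_{\Lambda'}a_\xi v_\xi\chi_\xi(z)|$. The definition of $\gamma$ gives $\mathbb E\|T\|\ge yN/2$, and (3) gives $\mathbb E\|g\|\le4\eta N$.

A maximizer for $\|W\|$ yields unimodular functions $F_\xi$ of $W$ such that $\operatorname{Re}\sum_{\Lambda'}F_\xi v_\xi\le\|v\|$ for all $v$, with equality at $v=W$. Hence

$$\|T\|\le\operatorname{Re}\sum_{\Lambda'}F_\xi T_\xi+\frac{2\|g\|}{\theta\lambda}.$$

Take expectations, apply (7) and divide by $N$:

$$\frac y2\le\sqrt2\,n\theta\eta^2+2n^{1/4}+\frac{23}\theta\le\frac{283\,n\eta^2}y+\frac y8.$$

This implies $\eta^2\ge y^2/(800n)$. □

For the second main step we need a large random subset of a thin set whose short signed sums rarely hit any given frequency. From now on, $\ell\ge\ell_0$ is an integer, where $\ell_0\ge16$ is a sufficiently large absolute constant. Let $\langle B\rangle$ be the set of signed sums of at most $\ell$ distinct elements of $B$, including the empty sum.

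**Lemma 3.** Let $\Lambda$ be $\alpha$-thin, with $2^{-\ell}\le\alpha\le1$. Put $N=|\Lambda|$, $p=\alpha\ell^{-4}$ and $t=\lfloor pN\rfloor$. Suppose $t\ge100$, and let $S_0\subset\mathbb Z^m$ have at most $t$ elements. There is a random $t$-element set $B\subset\Lambda$ with the following properties.

(a) Distinct elements of $\langle B\rangle$ never differ by an element of $[S_0]_{2\ell}$.

(b) $P(\zeta\in\langle B\rangle)\le16\ell p$ for every $\zeta\ne0$.

(c) With probability at least $1/2$, $\operatorname{vol}\{\sum_B\operatorname{Re}\chi_\xi\ge t/2\}\le e^{-t/64}$.

**Proof of Lemma 3.** Put $d_i=(8\ell)^i$. By (4), for $\ell_0$ large,

$$|S|\le(2\ell+3)t\quad\Longrightarrow\quad|\{\xi\in\Lambda:2\xi\in[S]_{d_{2\ell+1}}\}|\le\frac N{8\ell}.\tag{8}$$

*Step 1: blocks.* For $0\le i\le2\ell$, an *$i$-system* consists of a set $S\supset S_0$ with $|S|\le(i+1)t$ and a family of disjoint blocks in $\Lambda$ such that:

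- each block has $2^i$ elements;
- the blocks cover at least $(1-i/(4\ell))N$ elements;
- differences within a block lie in $[S]_{d_i}$.

Singletons give a $0$-system. A $2\ell$-system would have at most $4^{-\ell}N\le pN\le2t$ blocks, covering at least $N/2$ elements. Adding one element of each block to $S$ would contradict (8). So the largest possible $i$ is less than $2\ell$. Fix a system with this $i$, and a representative $c(\Delta)$ in each block $\Delta$. Put $E=6\ell d_i$.

*Step 2: sampling.* We choose blocks $\Delta_1,\dots,\Delta_t$ successively. Before choice $j$, put

$$S_j=S\cup\{c(\Delta_1),\dots,c(\Delta_{j-1})\}.$$

Call two distinct blocks adjacent if their representatives differ by an element of $[S_j]_E$, and take a maximal matching. Merging matched pairs gives blocks with differences in $[S_j]_{E+2d_i}\subset[S_j]_{d_{i+1}}$. Since no $(i+1)$-system exists, the unmatched blocks cover more than $N/(4\ell)$ elements. They are pairwise nonadjacent.

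Call an unmatched block *admissible* if $2c(\Delta)\notin[S_j]_{2E}$. By (8), the admissible blocks cover a set $\Lambda_j$ with $|\Lambda_j|\ge N/(8\ell)$. Choose $\Delta_j$ uniformly among them, and choose $\xi_j$ uniformly in $\Delta_j$. Put $B=\{\xi_1,\dots,\xi_t\}$. Given all the chosen blocks, the $\xi_j$ are independent and uniform in their blocks.

*Step 3: proof of (a).* Let $\epsilon,\epsilon'\in\{0,\pm1\}^t$ each have at most $\ell$ nonzero entries, and let $x_j,x_j'\in\Delta_j$. We claim that

$$\sum\epsilon_jx_j-\sum\epsilon_j'x_j'\in[S_0]_{2\ell}\quad\Longrightarrow\quad\epsilon=\epsilon'.\tag{9}$$

Otherwise let $j$ be the last index where they differ. Replacing all elements by their representatives gives

$$(\epsilon_j-\epsilon_j')c(\Delta_j)\in[S_j]_{4\ell+2\ell d_i}\subset[S_j]_E.$$

This contradicts admissibility. Now (9) gives (a) and $|B|=t$.

*Step 4: proof of (b).* Suppose $\zeta=\sum\epsilon_jx_j$ for some $\epsilon$ and $x_j$ as above. At the last $j$ with $\epsilon_j\ne0$, one of $\pm\zeta-c(\Delta_j)$ lies in $[S_j]_{E/2}$. By nonadjacency, at most two admissible blocks have this property at each step. Each is chosen with probability at most $8\ell2^i/N$.

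The chosen blocks therefore allow such a representation with probability at most $16\ell p2^i$. Given the blocks, (9) determines $\epsilon$, which is nonzero. The conditional probability of $\sum\epsilon_j\xi_j=\zeta$ is then at most $2^{-i}$.

*Step 5: proof of (c).* Take $u$ uniform on $G$ and independent of the construction. Given $u$ and the past, $\xi_j$ is uniform on $\Lambda_j$. By (5), the conditional mean of $\operatorname{Re}\chi_{\xi_j}(u)$ is below $1/4$ for all $j$, except with probability at most $te^{-\alpha N/(4096\ell)}\le te^{-t}$. The Azuma–Hoeffding inequality gives

$$P\Big(\sum_j\operatorname{Re}\chi_{\xi_j}(u)\ge t/2\Big)\le te^{-t}+e^{-t/32}\le2e^{-t/32}.$$

Markov's inequality yields (c). □

**Lemma 4.** Let $\varphi\ge0$ be continuous on $G$, with $\|\varphi\|_A\le1$ and $\hat\varphi(0)\le\mu$. If $\Lambda$ is $\alpha$-thin and $2^{-\ell}\le\mu\le\alpha\le1$, then

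$$\sum_{\xi\in\Lambda}|\hat\varphi(\xi)|\le C\ell^{7/2}\sqrt{\mu/\alpha}.$$

**Proof of Lemma 4.** We may assume $\ell^{7/2}\sqrt{\mu/\alpha}\le1$. Put $p=\alpha\ell^{-4}$ and $r=\sqrt{\mu/(\ell p)}\le1/2$. Regard $\sigma=|\hat\varphi|$ as a measure on $\mathbb Z^m$. Since $\varphi\ge0$, each $\sigma(\xi)$ is at most $\mu$.

*Step 1: separating scales.* Order $\Lambda$ by decreasing $\sigma$, and let $\Lambda_k$ contain positions $2^k,\dots,2^{k+1}-1$. Consider only those $k$ with $|\Lambda_k|=2^k$ and $t_k=\lfloor p2^k\rfloor\ge100$. Put $\sigma_k=\min_{\Lambda_k}\sigma$.

We have $\sigma(\Lambda_{k+1})\le4t_k\sigma_k/p$, and these sets $\Lambda_{k+1}$ cover all but at most $400/p$ elements. Hence, for the set $I$ of such indices in a suitable residue class modulo $3\ell$,

$$\sigma(\Lambda)\le\frac{400\mu+12\ell V}p,\qquad V=\sum_{k\in I}t_k\sigma_k.\tag{10}$$

It suffices to prove $V\le C\sqrt{\ell p\mu}$. Assume $V>0$.

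*Step 2: a random subset.* For each $k\in I$, apply Lemma 3 to $\Lambda_k$ with $S_0=\bigcup_{k'\in I,\,k'<k}\Lambda_{k'}$. This is allowed because $|S_0|\le2^{k-3\ell+1}\le t_k$. Replace the resulting set by $\emptyset$ with probability $1/2$, and call the outcome $B_k$. Do this independently for all $k$, and put $B=\bigcup B_k$. We claim that

$$P(\zeta\in\langle B\rangle)\le16\ell p\qquad(\zeta\ne0).\tag{11}$$

Add the sets in increasing order of $k$ and use induction. A representation of $\zeta$ has the form $\zeta'+v$, where $\zeta'\in\langle B_k\rangle$ and $v\in\langle\bigcup_{k'<k}B_{k'}\rangle\subset[S_0]_\ell$. By (a), $B_k$ determines the only possible $\zeta'$.

If $\zeta\in[S_0]_\ell$, then $\zeta'=0$ and the induction hypothesis applies. Otherwise $B_k$ must be nonempty, which has probability $1/2$. Given this, the case $v=0$ has probability at most $16\ell p$ by (b). The case $v\ne0$ has at most the same probability, by independence and induction. This proves (11).

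*Step 3: a random series.* Put $P_\omega=\sum_k\sigma_k\sum_{\xi\in B_k}\omega_\xi\chi_\xi$. Each $B_k$ is nonempty and satisfies the inequality in (c) with probability at least $1/4$. In that case, the Marcus–Pisier integrand is at least $\sqrt{t_k}/8$ for $\varepsilon<\sigma_k\sqrt{t_k}$.

Successive $t_k$ grow by a factor of at least four. So the maximum of any collection of the $\sqrt{t_k}$ is at least half their sum. With (3), this gives $\mathbb E\max\operatorname{Re}P_\omega\ge cV$, where the expectation includes $B$.

Let $\pi_\omega$ be the probability measure on $G$ with density proportional to $\exp(R\operatorname{Re}P_\omega)$. For $R$ large,

$$\mathbb E\int\operatorname{Re}P_\omega\,d\pi_\omega\ge cV/2.$$

For fixed $B$, expand

$$\int\chi_\zeta\,d\pi_\omega=\sum_{\nu\in\mathbb Z^B}F_\zeta[\nu]\,\bar\omega^\nu,\qquad\sum_\nu|F_\zeta[\nu]|^2\le1.$$

Replacing each $\omega_\xi$ by $\omega_\xi\chi_\xi(u)$ translates $\pi_\omega$ by $-u$. Hence $F_\zeta[\nu]=0$ unless $\sum\nu_\xi\xi=\zeta$.

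Put $v_\xi=F_\xi[e_\xi]$, where $e_\xi\in\mathbb Z^B$ is the unit vector. The lower bound above gives $\mathbb E\sum_k\sigma_k\sum_{B_k}|v_\xi|\ge cV/2$. By Cauchy–Schwarz,

$$\mathbb E\sum_{\xi\in B}\sigma(\xi)|v_\xi|^2\ge c^2V/4.\tag{12}$$

*Step 4: nonnegativity.* Write $\hat\varphi(\xi)=a_\xi\sigma(\xi)$ with $|a_\xi|=1$. Let $\rho_\xi$, $\xi\in B$, be further independent variables on the unit circle, with densities $1-2r\operatorname{Re}(\bar a_\xi\rho)$. Then $\mathbb E\bar\rho_\xi=-r\bar a_\xi$, and $\mathbb E\rho_\xi^j=0$ for $|j|\ge2$. For fixed $B$,

$$0\le\mathbb E\iint\varphi(z'-z)\,\pi_{\rho\omega}(dz')\,\pi_\omega(dz)=\sum_\zeta\hat\varphi(\zeta)\sum_{\nu\in\{0,\pm1\}^B}|F_\zeta[\nu]|^2\,\mathbb E\bar\rho^{\,\nu}.$$

The term $\zeta=0$ is at most $\mu$. Sort the other terms by the number of nonzero entries of $\nu$.

- One entry contributes exactly $-2r\sum_B\sigma(\xi)|v_\xi|^2$.
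- Between two and $\ell$ entries contribute at most $r^2\sigma(\langle B\rangle\setminus\{0\})$.
- More than $\ell$ entries contribute at most $2^{-\ell}\le\mu$.

Average over $B$ and use (11) and (12). This gives $c^2rV/2\le2\mu+16\ell pr^2=18\mu$. Hence $V\le C\sqrt{\ell p\mu}$. □

**Lemma 5.** Let $\varphi\ge0$ be continuous on $G$, with $\|\varphi\|_A\le1$ and $\hat\varphi(0)\le\mu$, where $0<\mu\le1$. Then

$$\mathbb E\max_z\Big|\sum_{i=1}^n\omega_i\varphi(z-U_i)\Big|\le C\big(\sqrt{n\mu}\,\log^{9/2}(e/\mu)+n^{1/4}\big).$$

**Proof of Lemma 5.** In Lemma 2, let $z^*$ be a maximizer and let $\omega^*$ rotate the sum at $z^*$ onto the nonnegative axis. The left side then equals $\sum\hat\varphi(\xi)\gamma(\xi)$. By Cauchy–Schwarz, $|\gamma(\xi)|\le\sqrt n$.

Put $\ell=\ell_0+\lceil\log_2(1/\mu)\rceil$ and $y_0=\max(200n^{1/4},\sqrt{800n\mu})$. For $y_0\le y\le\sqrt n$, Lemmas 2 and 4, applied to finite subsets, give

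$$\sum_{\xi\ne0:\,|\gamma(\xi)|\ge y}|\hat\varphi(\xi)|\le C\ell^{7/2}\sqrt{n\mu}/y.$$

Integrating over $y$ yields $\sum|\hat\varphi||\gamma|\le\mu\sqrt n+y_0+C\ell^{9/2}\sqrt{n\mu}$. □

**Proof of Theorem 1.** Constants may now depend on $m$, $C_K$ and $D$. Write $h=h_n$ and $b=h^{1/m}$. We first show that

$$\mathbb E\sup_{z\in\mathbb R^m}\Big|\sum_{i=1}^n\omega_iK\Big(\frac{z-Z_i}b\Big)\Big|\le C\big(\sqrt{nh}\,\log^{9/2}(e/h)+n^{1/4}\big).\tag{13}$$

Multiply $K$ by a wide Gaussian of height one, and convolve with a narrow Gaussian density. This approximates $K$ uniformly, preserves nonnegativity, and increases neither $\int K$ nor $\int|\hat K|$. So for (13) we may take $K$ to be a Schwartz function with $\int K\le1$.

*Step 1: periodization.* For $\varrho\in[1/2,1]$ and an orthogonal matrix $O$, let $\mathcal L=\varrho^{-1}O\mathbb Z^m$, with dual lattice $\mathcal L^*=\varrho O\mathbb Z^m$. On $\mathbb R^m/\mathcal L\cong G$ define

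$$\varphi_y(u)=\sum_{j\in\mathcal L}K\Big(\frac{u+j}b\Big)e^{-2\pi\mathrm iy\cdot(u+j)}.$$

Its Fourier coefficients are $\varrho^mh\hat K(b(\xi+y))$, $\xi\in\mathcal L^*$. Averaging $y$ over a fundamental cell of $\mathcal L^*$ gives

$$\operatorname{avg}_y\|\varphi_y\|_A\le C_K,\qquad K(u/b)=\operatorname{avg}_y e^{2\pi\mathrm iy\cdot u}\varphi_y(u).\tag{14}$$

For uniformly distributed $\varrho$ and $O$, and $\xi\in\mathbb Z^m\setminus\{0\}$, the vector $\varrho O\xi$ has density at most $C|\xi|^{-m}$, supported on $|\xi|/2\le|v|\le|\xi|$. The sum of these densities is bounded. We can therefore fix a lattice with $\|\varphi_0\|_A\le h+CC_K$.

Since $|\varphi_y|\le\varphi_0$, the functions $\varphi_0$, $\varphi_0+\operatorname{Re}\varphi_y$ and $\varphi_0+\operatorname{Im}\varphi_y$ are nonnegative, with mean at most $2h$. Divide them by $2+\|\varphi_0\|_A+\|\varphi_y\|_A$ and apply Lemma 5 with $\mu=h$. For every $n'$, we get

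$$\mathbb E\max_z\Big|\sum_{i\le n'}\omega_i\varphi_y(z-U_i)\Big|\le C(1+\|\varphi_y\|_A)\big(\sqrt{n'h}\,\log^{9/2}(e/h)+n'^{1/4}\big).\tag{15}$$

*Step 2: thinning.* By (VfT), the density of $Z_i$ modulo $\mathcal L$ with respect to Haar probability is bounded by an integer $D'\le CD$. Apply rejection sampling to $n'=2nD'$ uniform points. With probability at least $1/2$, at least $n$ are accepted. On this event, the first $n$ accepted points are distributed as the $Z_i$ modulo $\mathcal L$.

Deleting summands does not increase the expected maximum over the $\omega_i$, by Jensen's inequality. So (15) also holds for $Z_1,\dots,Z_n$, with $n$ in place of $n'$ and a larger constant.

Now insert the second identity of (14) into the left side of (13). The factors $e^{-2\pi\mathrm iy\cdot Z_i}$ can be absorbed into the $\omega_i$. Averaging over $y$ proves (13).

*Step 3: concentration.* The variables $\epsilon_i=\operatorname{sign}\operatorname{Re}\omega_i$ are random signs, and $\mathbb E[\omega_i|\epsilon_i]=2\epsilon_i/\pi$. By symmetrization, $nh\,\mathbb E\sup|f_n-\mathbb Ef_n|$ is at most $\pi$ times the left side of (13).

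The summands $K((z-Z_i)/b)$ lie in $[0,C_K]$ and have variance at most $C_KDh$. Bousquet's inequality, applied over rational $z$, completes the proof. □

**Proof of Theorem 2.** Enlarging $a_n$, we may assume $a_n\ge\sqrt{h_n}+1/n$. Put $b_n=h_n^{1/m}$. Choose strictly increasing integers $n_k\ge16^k$ such that $a_n\le8^{-k}$ and $b_n\le k^{-2}$ for $n\ge n_k$. Put $R_k=\max\{k/b_n:n_k\le n<n_{k+1}\}$.

*Step 1: the kernel.* Let $0\le\phi\le1$ be smooth and even, equal to $1$ for $|u|\le1$ and to $0$ for $|u|\ge2$. For positive integers $N_k,Q_k$ define

$$\phi_k(u)=\phi(u/R_k)(1-\phi(u/k)),\qquad K_k(u)=\frac{\phi_k(u)}{N_k}\sum_{j=1}^{N_k}\cos(4^jQ_ku_1).$$

The norms $\int|\hat K_k|$ are uniformly bounded. The average of the cosines has mean square $1/(2N_k)$ on $[0,2\pi]$. We can therefore fix $N_k$ so that $\int e^{|u|^2}|K_k|\le1$ for every choice of $Q_k$. With $c_k=\tau'2^{-k}$, put

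$$K^{(k)}=K_0+\sum_{1\le l<k}c_l\Big(K_l-K_0\int K_l\Big),\qquad K=\lim_kK^{(k)}.$$

The supports of the $K_l$ are locally finite, so $K$ is a smooth kernel. For $\tau'>0$ small, $K$ and all $K^{(k)}$ satisfy (2).

Choose $Q_1,\lambda_1,Q_2,\lambda_2,\dots$ in this order, so that $3/Q_k+\lambda_k\le e^{-n_{k+1}}$ and, for all $u$ and all $0\le v\le3/Q_k$,

$$\Big|\frac1{\lambda_k}\int_v^{v+\lambda_k}K(u+te_1)\,dt-K^{(k)}(u)-\frac{c_k\phi_k(u)}{N_k}\sum_j\cos\big(4^jQ_k(u_1+v)\big)\Big|\le\frac{c_k}{n_{k+1}}.\tag{16}$$

Such a choice is possible for three reasons.

- A large $Q_k$ makes $\int K_k$ small, as well as the variation of $K^{(k)}$ and $\phi_k$ over distance $3/Q_k$.
- A small $\lambda_k$ makes the effect of averaging on the Lipschitz function $K^{(k+1)}$ small.
- For $l>k$, integration by parts bounds the average of $K_l$ by $C/(\lambda_kQ_l)$, and $\int K_l\to0$ as $Q_l\to\infty$. This places finitely many further lower bounds on each $Q_l$.

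*Step 2: large coefficients.* For $n_k\le n<n_{k+1}$ put

$$y_i=(z_0-Z_i)/b_n,\qquad T_j=\sum_{i=1}^n\phi_k(y_i)\exp(\mathrm i4^jQ_ky_{i1}).$$

We have $\phi_k(y_i)=1$ whenever $2/k\le|z_0-Z_i|\le k$. By the Riemann–Lebesgue lemma, the variance of a summand of $\operatorname{Re}T_j$ tends to $1/2$, uniformly in $j$. The Berry–Esseen theorem gives $P(|T_j|\le2^{-k}\sqrt n)\le C2^{-k}$ for large $k$. By Markov's inequality, with probability tending to one, at least half of the $|T_j|$ exceed $2^{-k}\sqrt n$.

*Step 3: aligning the phases.* Any interval of length $8\pi/(3q)$ contains an interval of length $2\pi/(3q)$ on which $\cos(qv+\vartheta)\ge1/2$. Our frequencies have ratio four, so these intervals can be nested. For either sign, there is thus a $v\in[0,3/Q_k]$ with

$$\pm\operatorname{Re}\big(e^{\mathrm i4^jQ_kv}T_j\big)\ge|T_j|/2\quad\text{for all }j.$$

Let $f_n^{(k)}$ be the estimator with kernel $K^{(k)}$, and put $A_n=c_k2^{-k-3}$. Sum (16) over $u=y_1,\dots,y_n$. The total error is at most $c_k$. So, with probability tending to one,

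$$\max_{I_n}f_n\ge f_n^{(k)}(z_0)+\frac{A_n}{\sqrt n\,h_n},\qquad\min_{I_n}f_n\le f_n^{(k)}(z_0)-\frac{A_n}{\sqrt n\,h_n}.\tag{17}$$

Here $A_n/a_n\to\infty$. The oscillation of $f_0$ on $I_n$ is exponentially small, which proves (i).

A density satisfying (Vf-$s$) is bounded. By (2), the $K^{(k)}$ have uniformly bounded $L^2$ norms and absolute moments of order $s$. Chebyshev's inequality and (1) give

$$f_n^{(k)}(z_0)-f_0(z_0)=O_P\big((nh_n)^{-1/2}+h_n^{s/m}\big).$$

Under the assumption of (ii), this is $O_P(a_n/(\sqrt n\,h_n))$. Now (17) proves (ii). □
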